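# Continuous-Time Mean–Risk Portfolio Selection in Incomplete Markets with Continuous Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the mean–risk problem of Jin, Yan and Zhou in an incomplete market, the case they left open. Prices are continuous and admit an equivalent local martingale measure, a riskless asset is traded, and portfolios may be subject to cone constraints such as no short selling. We assume that bounded nonnegative payoffs of unit price can have arbitrarily large mean. First, we show that no mean–downside-risk model has an optimal portfolio for a target above the riskless payoff. The risk function is monotone, but need not be convex or continuous. Next, for a convex risk function that is strictly convex at zero and satisfies a growth condition on losses, we establish a critical target. Below it an optimal portfolio exists. Above it the mean constraint does not affect the infimum, and no optimal portfolio exists if the function is strictly convex or eventually affine. The critical target equals the riskless payoff exactly when the function is affine on the positive half-line. Examples show that neither price continuity nor the assumption on payoffs can be dropped. One of them is a counterexample to the mean–semivariance theorem of Jin, Yan and Zhou as originally stated.

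## 1 Introduction

Variance charges an investor for gains as much as for losses. For this reason Markowitz [12] considered the semivariance, and more general downside risks followed [5]. Before such a measure is used to select a portfolio, one needs to know whether its minimum, for a given expected payoff, is attained.

In a single period the minimal semivariance is always attained [9]. Jin, Yan and Zhou [10] found that continuous time is different. They worked in a complete Brownian market, and for their general results assumed a pricing kernel with full support and no atoms. They proved that mean–downside-risk models have no optimal solution except at the riskless target, and determined the solvable targets for convex risk functions. They left the incomplete market open.

Wong, Yam and Zheng [14] later revisited these results and obtained existence when the mean is replaced by an expected utility. Gao, Zhou, Li and Cao [7] obtained existence by capping terminal wealth. Both papers assume completeness. In incomplete markets there is a developed theory for the variance [15, 3] and for monotone mean–variance preferences [13, 1], but we know of no counterpart of the general results of [10].

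We supply one for continuous prices on an arbitrary filtration, with a riskless asset and cone constraints. The main hypothesis, Assumption 2.1, says that bounded nonnegative payoffs of unit price can have arbitrarily large mean. It holds if the cumulative squared risk premium available within the cone is bounded away from zero. In a complete market it is weaker than the hypothesis of [10] on the kernel.

Under this assumption, Theorem 3.1 shows that no downside risk can be minimized at a target above the riskless payoff. Together with its second part, on lower targets, it contains [10, Theorem 5.2]. It dispenses with completeness, the absence of atoms, and the strict monotonicity and continuity conditions on the risk function.

Theorem 4.1 treats convex risk functions that are strictly convex at zero and satisfy a growth condition on losses. If the function is strictly convex or eventually affine, the solvable targets above the riskless payoff form an interval. Its endpoint is infinite when the function has unbounded slope on gains, and is otherwise governed by a single problem without a mean constraint. For instance, for square-integrable payoffs and martingale density, the risk function $(x-b)_-^2$ with $b\ge0$ is solvable at an excess target $d>0$ exactly when $d\le bs^2$, where $s$ is the maximal Sharpe ratio. Theorem 4.2 treats linear growth on losses under a second market assumption. Some convex functions covered in [10] for complete markets fall outside our hypotheses; see Section 5.

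The method of [10] is to optimize state by state and then replicate, which requires completeness. We operate on wealth paths instead, in three ways:

- We adjust the mean with a cheap payoff of large expectation. This is the dynamic form of an idea in [10, Section 5].
- We stop wealth at its most preferred level. This device is familiar from quadratic problems with continuous prices [4, 13].
- We exchange two wealth processes when they meet, as in coupling proofs of comparison results [8]. This transfers solvability from one target to another without a formula for the optimizer.

Section 2 describes the market. Sections 3 and 4 treat downside risk and convex risk, and Section 5 concludes. Two facts on stochastic integrals are proved in the appendix.

## 2 Problem formulation

Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,P,\{\mathcal F_t\}_{0\le t\le T})$ satisfying the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. We write $x_+$ and $x_-$ for positive and negative parts, and set $\inf\emptyset=\infty$.

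Prices are expressed in units of a traded riskless asset paying 1 at time $T$. The risky assets are described by a continuous $\mathbf R^N$-valued semimartingale $S$. We fix a probability $Q\sim P$, with density $Z$, under which $S$ is a local martingale. There may be many others.

Write $\langle S\rangle=\int c\,dK$, with $K$ continuous and increasing and $c$ a predictable matrix process. Portfolios take values in a closed convex cone $C\subset\mathbf R^N$. We assume that $C$ is polyhedral (for example $\mathbf R^N$ or $\mathbf R^N_+$) or that $c$ is invertible. In both cases $c^{1/2}C$ is closed. Finally, fix $p\in[1,\infty)$.

**Definition 2.1** A *wealth process* is a process $X=x+\int\pi'dS$, where $\pi$ is predictable, $C$-valued and $S$-integrable. It is *admissible*, written $X\in\mathcal A(x)$, if it is a $Q$-martingale and $X(T)\in L^p(P)$.

Bounded wealth processes are admissible. So are sums and nonnegative multiples of admissible ones.

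Given an initial wealth $x_0$, a target $z$ and a risk function $f:\mathbf R\to\mathbf R$, the mean–risk problem is to minimize $Ef(X(T)-EX(T))$ over $X\in\mathcal A(x_0)$ with $EX(T)=z$. Put
$$Y:=X-z,\qquad d:=z-x_0,\qquad y:=-d.$$
The problem becomes
$$\begin{array}{ll}\text{Minimize}& Ef(Y(T)),\\ \text{subject to}& Y\in\mathcal A(y),\quad EY(T)=0.\end{array}\tag{1}$$
We call $EY(T)$ the *mean* of $Y$, and call (1) *solvable* if its infimum is attained. The case of economic interest is $d>0$.

Since $E_QY(T)=y$, the variable $Y(T)$ is not identically zero when $y\ne0$. In that case a nonnegative mean implies $P(Y(T)>0)>0$, and for feasible $Y$ both signs occur with positive probability.

**Assumption 2.1** For every $\epsilon>0$ there is a bounded $H\in\mathcal A(1)$ with $H\ge0$ and $EH(T)\ge1/\epsilon$.

**Assumption 2.2** For every $\epsilon>0$ there is a bounded $H\in\mathcal A(-1)$ with $H\le0$ and $EH(T)\ge-\epsilon$.

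Assumption 2.2 is used only in Theorems 3.1(ii) and 4.2. By scaling and mixing with constants, the two assumptions give, respectively,
$$\text{for }0<a\le m,\text{ some bounded }H\ge0\text{ in }\mathcal A(a)\text{ has mean }m;\tag{2}$$
$$\text{for }0<m\le a,\text{ some bounded }H\le0\text{ in }\mathcal A(-a)\text{ has mean }-m.\tag{3}$$

**Proposition 2.1** *Suppose that a wealth process $R=\int\zeta'dS$ has the form $R=M+\langle M\rangle$, where $M$ is a continuous local $P$-martingale and $\langle M\rangle(T)\ge\delta$ a.s. for a constant $\delta>0$. Then Assumptions 2.1 and 2.2 hold.*

*Proof:* Let $\tau$ be the first time at which $\langle M\rangle=\delta$. For $a\in\mathbf R$ set
$$\mathcal E^a(t):=\exp\{aR(t\wedge\tau)-\tfrac12a^2\langle M\rangle(t\wedge\tau)\}.$$
As $\langle M\rangle(\tau)=\delta$, the variable $\sup_t\mathcal E^a(t)$ is integrable and $E\mathcal E^a(T)=e^{a\delta}$. For $a>0$, both $\mathcal E^a$ and $-\mathcal E^{-a}$ are wealth processes, with $C$-valued portfolios $a\mathcal E^{\pm a}\zeta\mathbf 1_{[0,\tau]}$. Stop them when their absolute value reaches $n$. As $n\to\infty$, the means of the stopped processes tend to $e^{a\delta}$ and $-e^{-a\delta}$. Now take $a$ large. □

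**Remark 2.1** The market of [10] is included. Divide all prices by that of the zero-coupon bond, take $p=2$, and impose no constraint. If $\rho$ is the terminal pricing kernel, then $Z=\rho/E\rho$, the initial wealth becomes $x_0/E\rho$, and every square-integrable claim is attainable. Multiples of $\mathbf 1_{Z<\epsilon}$ and $\mathbf 1_{Z>1/\epsilon}$ show that Assumption 2.1 holds if $\operatorname{ess\,inf}\rho=0$, and Assumption 2.2 if $\operatorname{ess\,sup}\rho=\infty$. Both therefore follow from [10, Assumption 5.2].

**Remark 2.2** A standard incomplete example is $dS=B\,dt+\sigma\,dW$, with bounded predictable coefficients and $\sigma\sigma'$ uniformly positive definite. The Brownian motion may have dimension greater than $N$ and need not generate the filtration. Put $\theta:=\sigma'(\sigma\sigma')^{-1}B$ and let $Z$ be the terminal value of the stochastic exponential of $-\int\theta'dW$. Then $Z$ has all moments. Let $\theta^C$ be the projection of $\theta$ on $\sigma'C$. Since $\theta'\theta^C=|\theta^C|^2$, Proposition 2.1 applies with $\sigma'\zeta=\theta^C$ whenever $\int_0^T|\theta^C|^2dt\ge\delta$ a.s.

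Continuous paths cannot cross without meeting. We use this in the following form.

**Lemma 2.1** *Let $Y\in\mathcal A(y)$ and $Y'\in\mathcal A(y')$ with $y\le y'$. Put $\tau:=\inf\{t:Y(t)=Y'(t)\}$ and $A:=\{\tau\le T\}$.*

(i) *Off $A$ we have $Y(T)<Y'(T)$. The process that follows $Y$ until $\tau$ and $Y'$ afterwards is in $\mathcal A(y)$. The process that follows $Y'$ until $\tau$ and $Y$ afterwards is in $\mathcal A(y')$.*

(ii) *Suppose that $Y'$ is a constant $a$, and let $Y^{[a]}$ be $Y$ stopped at $\tau$. Then $Y^{[a]}\in\mathcal A(y)$ and $Y^{[a]}\le a$. If $Y(T)\ge a$ a.s. on $A$, then $Y=Y^{[a]}$.*

*Proof:* The inequalities follow from continuity. The first switched process is $Y(t\wedge\tau)+Y'(t)-Y'(t\wedge\tau)$. It is a $Q$-martingale with a $C$-valued portfolio, and its terminal value $Y(T)\mathbf 1_{A^c}+Y'(T)\mathbf 1_A$ is in $L^p$. The second is treated in the same way. The last assertion follows from $E_Q[(Y(T)-a)\mathbf 1_A]=0$. □

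## 3 The Mean–Downside-risk Model

In this section only outcomes below the mean are penalized.

**Assumption 3.1** $f$ is nonincreasing, $f>0$ on $(-\infty,0)$, and $f=0$ on $[0,\infty)$.

This covers all lower partial moments, including the shortfall probability $f(x)=\mathbf 1_{x<0}$. Let
$$w(y):=\inf_{Y\in\mathcal A(y)}Ef(Y(T))$$
be the least shortfall risk without a mean constraint, as in efficient hedging [6].

**Theorem 3.1** *Let Assumption 3.1 hold. Suppose that either*

(i) *$z>x_0$ and Assumption 2.1 holds, or*

(ii) *$z<x_0$, $C$ is a linear subspace, and Assumption 2.2 holds.*

*Then the infimum of (1) equals $w(y)$ and is not attained.*

To prove this we correct the mean by buying a cheap payoff from (2). Its price cannot simply be deducted from terminal wealth, because $f$ may jump or grow very fast. The next lemma raises the money at the expense of an unlikely event.

Let $V$ and $\varsigma$ be as in Proposition A.2, and put $\Omega_0:=\{\varsigma=\infty\}$. On $\Omega_0$ every wealth process is constant.

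**Lemma 3.1** *Let $y\le0$ and $Y\in\mathcal A(y)$ with $Y\le0$. For $\epsilon\in(0,1)$ there are $X^\epsilon\in\mathcal A(y-\epsilon)$ and events $A_\epsilon$ such that*
$$X^\epsilon(T)=Y(T)\ \text{ on }A_\epsilon,\qquad y-3\le X^\epsilon(T)\le0\ \text{ off }A_\epsilon,$$
*and $P(A_\epsilon\cup\Omega_0)\to1$ as $\epsilon\downarrow0$.*

*Proof:* Let $\tau$ be the first time at which $V=\epsilon$, $V=-1$ or $Y=y-1$. Put $A_\epsilon:=\{\tau\le T,\ V(\tau)=\epsilon\}$ and
$$X^\epsilon(t):=Y(t\wedge\tau)+V(t\wedge\tau)-\epsilon+\mathbf 1_{A_\epsilon}[Y(t)-Y(t\wedge\tau)].$$
Since $A_\epsilon\in\mathcal F_\tau$ and $V(\cdot\wedge\tau)$ is bounded, $X^\epsilon\in\mathcal A(y-\epsilon)$. The claims on $X^\epsilon(T)$ follow from the definition of $\tau$.

Off $\Omega_0$ we have $\varsigma<T$, and $Y=y$, $V=0$ on $[0,\varsigma]$. For almost every such path there is $t_1\in(\varsigma,T]$ with $V>-1$ and $Y>y-1$ on $[0,t_1]$. By Proposition A.2, $\max_{[0,t_1]}V>0$. Hence the path belongs to $A_\epsilon$ for all small $\epsilon$. □

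*Proof of Theorem 3.1:* (i) Here $y<0$ and $w(y)\le f(y)<\infty$. Let $Y$ be feasible with finite risk, and let $A$ be the event that $Y$ reaches 0. Since $P(Y(T)>0)>0$, we have $Y\ne Y^{[0]}$. Lemma 2.1(ii) gives $P(A\cap\{Y(T)<0\})>0$. Therefore
$$w(y)\le Ef(Y^{[0]}(T))=E[f(Y(T))\mathbf 1_{A^c}]<Ef(Y(T)).$$

It remains to approach $w(y)$ by feasible processes. Take any $Y\in\mathcal A(y)$ with finite risk. Stopping at 0 does not increase the risk, so we may assume $Y\le0$. Then $EY(T)<0$. With $X^\epsilon$ from Lemma 3.1,
$$EX^\epsilon(T)\le E[Y(T)\mathbf 1_{A_\epsilon\cup\Omega_0}]\longrightarrow EY(T)<0.$$
For small $\epsilon$, (2) therefore provides $H\ge0$ in $\mathcal A(\epsilon)$ with mean $-EX^\epsilon(T)$.

The process $X^\epsilon+H$ is feasible. Its terminal value is at least $Y(T)$ on $A_\epsilon$, equals $y=Y(T)$ on $\Omega_0$, and is at least $y-3$ elsewhere. Its risk is thus at most
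$$Ef(Y(T))+f(y-3)[1-P(A_\epsilon\cup\Omega_0)],$$
which tends to $Ef(Y(T))$.

(ii) Here $y>0$ and $w(y)=0$, while every feasible process has positive risk. Apply Lemma 3.1 to the zero process. This gives $X^\epsilon\in\mathcal A(-\epsilon)$ with $m_\epsilon:=-EX^\epsilon(T)>0$ and $m_\epsilon\to0$.

Since $C=-C$, for small $\epsilon$ we obtain from (3) a process $H\ge0$ in $\mathcal A(y+\epsilon)$ with mean $m_\epsilon$. Then $X^\epsilon+H$ is feasible. Its terminal value is nonnegative on $A_\epsilon\cup\Omega_0$ and at least $-3$ elsewhere, so its risk tends to 0. □

Assumption 2.1 cannot be omitted, even in a complete market.

**Example 3.1** Let the filtration be generated by a scalar Brownian motion $W$. Put $\kappa:=1+\sqrt{T/2\pi}$ and
$$\rho(t):=\kappa^{-1}E[1+W(T)_-\mid\mathcal F_t].$$
With $\Phi$ the standard normal distribution function, Itô's formula gives $d\rho=-\rho\theta\,dW$, where
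$$\theta(t)=\frac{\Phi(-W(t)/\sqrt{T-t})}{\kappa\rho(t)}\in(0,1),\qquad t<T.$$
Consider zero interest and one stock with volatility 1 and appreciation rate $\theta$. This market meets the standing assumptions of [10, Section 2], and its pricing kernel is $\rho$.

For $d>0$ put $k:=2\kappa d/T$ and $\xi:=kW(T)$. Then $E\xi=0$ and $E[\rho(T)\xi]=-kT/(2\kappa)=-d$, so $\xi$ is a feasible terminal value. Moreover $\xi_-=k(\kappa\rho(T)-1)$. Every feasible terminal value $\eta$ therefore satisfies $E[\xi_-(\eta-\xi)]=0$, and convexity gives
$$E\eta_-^2\ge E\xi_-^2-2E[\xi_-(\eta-\xi)]=E\xi_-^2.$$
So the mean–semivariance problem is solvable for every $z>x_0$.

This contradicts [10, Theorem 4.1], which is stated without a condition on the law of $\rho(T)$. The last inequality in [10, (19)] can be an equality when $\rho(T)$ has an atom at its essential infimum, as it does here. Theorem 5.2 of [10] excludes atoms and is unaffected.

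## 4 The General Mean–Risk Model

Throughout this section $d=-y>0$ and Assumption 2.1 is in force. As in [10], we impose the following condition.

**Assumption 4.1** $f$ is convex, and strictly convex at 0, that is, not affine on any neighbourhood of 0.

Let
$$\bar k:=\lim_{x\to+\infty}f'_+(x),\qquad \underline k:=\lim_{x\to-\infty}f'_-(x).$$
We call $f$ *eventually affine* if it is affine on some half-line $[b,\infty)$. Our main case is $\underline k=-\infty$, with the following growth condition.

**Assumption 4.2** $\liminf_{x\to-\infty}f(x)/|x|^p>0$, and $E\psi(\mu Z)<\infty$ for every $\mu>0$, where $\psi(a):=\sup_{x\ge0}[ax-f(-x)]$.

The second requirement is analogous to the dual finiteness condition of utility maximization [11]. It makes $\psi$ finite everywhere, so $f(x)/|x|\to\infty$ as $x\to-\infty$. Assumption 4.2 holds if $\liminf_{x\to-\infty}f(x)/|x|^r>0$ and $Z\in L^{r/(r-1)}$ for some $r>1$ with $r\ge p$. No growth condition is placed on gains.

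For $\lambda\in\mathbf R$ put $\varphi_\lambda(x):=f(x)-\lambda x$, and consider the problem without a mean constraint
$$L(\lambda,y):\qquad u(\lambda,y):=\inf_{Y\in\mathcal A(y)}E\varphi_\lambda(Y(T)).$$
If $Y$ solves $L(\lambda,y)$ and $Y'$ solves $L(\lambda',y)$, adding the two optimality inequalities gives
$$(\lambda'-\lambda)[EY'(T)-EY(T)]\ge0.\tag{4}$$

Subtracting an affine function from $f$ preserves both assumptions and the solutions of (1). It shifts $\lambda$ and $\bar k$ by the same amount. In the proofs we therefore assume $f\ge0=f(0)$.

Define
$$v_y(m):=\inf\{Ef(Y(T)):Y\in\mathcal A(y),\ EY(T)=m\},$$
so that $v_y(0)$ is the infimum of (1).

**Lemma 4.1** *The function $v_y$ is convex, and finite on $[y,\infty)$. The set $\partial v_y(0)$ is nonempty, and each of its elements $\lambda$ satisfies*
$$f'_+(y)\le\lambda\le\bar k,\qquad u(\lambda,y)=v_y(0).$$
*In particular, every solution of (1) solves $L(\lambda,y)$.*

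*Proof:* Convexity is clear. Jensen's inequality gives $v_y\ge f$, and the constant process gives $v_y(y)=f(y)$.

For $m\ge y$, take from (2) a bounded $H\ge0$ in $\mathcal A(1)$ with mean $m-y+1$. The process $y-1+H$ shows that $v_y(m)<\infty$. If $\bar k<\infty$, it also shows that
$$v_y(m)\le f(y-1)+\bar k(m-y+1).$$
Thus subgradients at 0 exist and do not exceed $\bar k$. Each subgradient $\lambda$ satisfies
$$f(y)\ge v_y(0)+\lambda y\ge f(0)+\lambda y,\tag{5}$$
whence $\lambda\ge f'_+(y)$. Finally, $u(\lambda,y)=\inf_m[v_y(m)-\lambda m]=v_y(0)$. □

From here through Remark 4.1 we also impose Assumption 4.2.

**Lemma 4.2** *Let $Y^n\in\mathcal A(y_n)$ with $y_n\to y$. Suppose that $Y^n\le\beta$ for a constant $\beta$, and that $\sup_nEf(Y^n(T))<\infty$. Then there is $Y\in\mathcal A(y)$ with $Y\le\beta$ such that, along a subsequence,*
$$EY(T)=\lim EY^n(T),\qquad Ef(Y(T))\le\lim Ef(Y^n(T)).$$

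*Proof:* We have $\mu Zx_-\le f(x)+\psi(\mu Z)$. Hence, for every event $A$ and every $\mu>0$,
$$E_Q[Y^n(T)_-\mathbf 1_A]\le\mu^{-1}\sup_jEf(Y^j(T))+\mu^{-1}E[\psi(\mu Z)\mathbf 1_A].$$
Choosing first $\mu$ large and then $A$ small shows that $\{Y^n(T)\}$ is uniformly integrable under $Q$. Replacing $Z$ by 1 gives the same under $P$.

Pass to a subsequence along which the means and the risks converge. By the theorems of Dunford–Pettis and Mazur, suitable convex combinations of its tails converge in $L^1(P+Q)$ and a.s. to some $\xi\le\beta$. Then $E\xi=\lim EY^n(T)$ and $E_Q\xi=y$. Convexity and Fatou's lemma give $Ef(\xi)\le\lim Ef(Y^n(T))$. The growth condition now gives $\xi\in L^p$, and Proposition A.1 yields $Y$. □

Let $\Lambda$ be the set of $\lambda$ for which $\varphi_\lambda$ attains its minimum. It equals $(-\infty,\bar k]$ if $f$ is eventually affine, and $(-\infty,\bar k)$ otherwise. For $\lambda\in\Lambda$, let $\beta(\lambda)$ be the smallest minimizer of $\varphi_\lambda$.

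**Lemma 4.3** *Let $\lambda\in\Lambda$.*

(i) *If $y\le\beta(\lambda)$, then $L(\lambda,y)$ has a solution, and every solution satisfies $Y\le\beta(\lambda)$.*

(ii) *If $L(\lambda,y)$ has a solution with nonnegative mean, then $\beta(\lambda)>0$.*

*Proof:* Write $\beta=\beta(\lambda)$.

(i) Since $\varphi_\lambda(Y^{[\beta]}(T))\le\varphi_\lambda(Y(T))$, there is a minimizing sequence bounded above by $\beta$. Its risks are bounded, because $f-2\varphi_\lambda$ is bounded above on $(-\infty,\beta]$. Lemma 4.2 gives a solution.

For any solution $Y$, stopping at $\beta$ cannot lower the cost. So on the event that $Y$ reaches $\beta$, the value $Y(T)$ minimizes $\varphi_\lambda$ and is at least $\beta$. Lemma 2.1(ii) gives $Y=Y^{[\beta]}$.

(ii) Let $Y$ be a solution with mean $m\ge0$, and recall that $P(Y(T)>0)>0$. Suppose that $\beta<y$. As $\varphi_\lambda$ is nondecreasing on $[\beta,\infty)$,
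$$\varphi_\lambda(m)\le E\varphi_\lambda(Y(T))\le\varphi_\lambda(y)\le\varphi_\lambda(m).$$
Since $y<m$, convexity forces $\varphi_\lambda$ to be constant on $[\beta,m]$. Thus $Y(T)$ minimizes $\varphi_\lambda$ almost surely. The set of minimizers then contains points of both signs, contrary to Assumption 4.1. Hence $y\le\beta$. By (i) we have $Y(T)\le\beta$, so $\beta>0$. □

Define
$$I:=\{d>0:\ L(\lambda,-d)\text{ has a solution with nonnegative mean for some }\lambda\in\Lambda\},$$
and put $d^*:=\sup(I\cup\{0\})\in[0,\infty]$.

**Proposition 4.1** *If $d\in I$, then (1) has a solution that is bounded above.*

*Proof:* Let $Y^1$ solve $L(\lambda_1,y)$, with $\lambda_1\in\Lambda$ and mean $m_1\ge0$. By Lemma 4.3, $\beta:=\beta(\lambda_1)>0$ and $Y^1\le\beta$. If $m_1=0$, then $Y^1$ solves (1). Assume $m_1>0$.

Define $\hat v(m)$ like $v_y(m)$, with the additional constraint $Y\le\beta$. This function is convex, finite on $[y,m_1]$, and satisfies $\hat v\ge f$ and $\hat v(y)=f(y)$. By Lemma 4.2, $\hat v(0)$ is attained by some $Y^*$.

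Take $\lambda\in\partial\hat v(0)$. As in (5), $\lambda\ge f'_+(y)$. The optimality of $Y^1$ gives $\lambda_1\in\partial\hat v(m_1)$, so $\lambda\le\lambda_1\le f'_+(\beta)$. Hence $\varphi_\lambda$ has a global minimizer $a\in[y,\beta]$.

If $Y$ is feasible for (1), then $Y^{[a]}\le\beta$, and
$$Ef(Y(T))=E\varphi_\lambda(Y(T))\ge E\varphi_\lambda(Y^{[a]}(T))\ge\inf_m[\hat v(m)-\lambda m]=\hat v(0).$$
So $Y^*$ solves (1). □

**Proposition 4.2** *If $d\in I$ and $0<d'<d$, then $d'\in I$.*

*Proof:* Let $Y$ solve $L(\lambda,-d)$, with $\lambda\in\Lambda$ and nonnegative mean. By Lemma 4.3, $\beta(\lambda)>0$ and $L(\lambda,-d')$ has a solution $Y'$.

Exchange $Y$ and $Y'$ when they meet, as in Lemma 2.1(i). This preserves the initial values and the sum of the two costs, so both new processes are optimal. The one starting from $-d'$ ends at or above $Y(T)$, and therefore has nonnegative mean. □

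If $f$ is strictly convex and $\bar k<\infty$, then $\varphi_{\bar k}$ is strictly decreasing and there is no level at which to stop. The next result handles this case by approximation.

**Proposition 4.3** *Let $f$ be strictly convex with $\bar k<\infty$, and let $Y^*$ solve $L(\bar k,y)$. Let $y'<0$. Suppose that $y'\ge y$ and $EY^*(T)\ge0$, with at least one of these two inequalities strict. Then $-y'\in I$.*

*Proof:* Write $\varphi=\varphi_{\bar k}$ and $\xi=Y^*(T)$. Under our normalization $\bar k>0$. Take $0<\lambda_n<\bar k$ with $\lambda_n\uparrow\bar k$. Then $\beta(\lambda_n)\ge0$, so $L(\lambda_n,y')$ has a solution $Y^n$. Put $\xi_n:=Y^n(T)$, and suppose for a contradiction that $E\xi_n<0$ for all $n$.

Comparison with the constant $y'$ gives
$$Ef(\xi_n)\le E\varphi_{\lambda_n}(\xi_n)\le f(y')+\bar k|y'|.$$
Hence $\{(\xi_n)_-\}$ is uniformly integrable, and $E|\xi_n|\le2E(\xi_n)_-$ is bounded.

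Let $A_n$ be the event that $Y^*$ and $Y^n$ meet, and put $D_n:=(\xi_n-\xi)\mathbf 1_{A_n}$. By Lemma 2.1, $\xi+D_n$ is attainable from $y$ and $\xi_n-D_n$ from $y'$. The optimality of $Y^n$ gives $E[(\varphi_{\lambda_n}(\xi_n)-\varphi_{\lambda_n}(\xi))\mathbf 1_{A_n}]\le0$, that is,
$$E\varphi(\xi+D_n)-E\varphi(\xi)\le-(\bar k-\lambda_n)ED_n\longrightarrow0.\tag{6}$$
The optimality of $Y^*$ gives $E\varphi(\xi+D_n/2)\ge E\varphi(\xi)$. Together with (6), this yields $E\Delta(\xi,D_n)\to0$, where
$$\Delta(x,h):=\tfrac12\varphi(x)+\tfrac12\varphi(x+h)-\varphi(x+h/2)\ge0.$$
On each half-line, $\Delta(x,\cdot)$ is nondecreasing in $|h|$. By strict convexity, on $\{|D_n|\ge\epsilon\}$ we thus have
$$\Delta(\xi,D_n)\ge\min\{\Delta(\xi,\epsilon),\Delta(\xi,-\epsilon)\}>0.$$
The lower bound does not depend on $n$, so $D_n\to0$ in probability.

Off $A_n$ we have $\xi_n>\xi$. Consequently
$$(\xi_n-\xi)_-=(D_n)_-\le\xi_++(\xi_n)_-,$$
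and uniform integrability gives $E(\xi_n-\xi)_-\to0$. Since $E\xi_n<0\le E\xi$, it follows that $E\xi=0$ and $\xi_n\to\xi$ in $L^1$.

By hypothesis we must then have $y'>y$. Fatou's lemma and the optimality of $Y^n$ give
$$E\varphi(\xi)\le\liminf_nE\varphi_{\lambda_n}(\xi_n)\le\lim_nE\varphi_{\lambda_n}(\xi+y'-y)=E\varphi(\xi+y'-y).$$
This is impossible, because $\varphi$ is strictly decreasing. □

We can now state the main result.

**Theorem 4.1** *Let Assumptions 2.1, 4.1 and 4.2 hold, and let $d=z-x_0>0$.*

(i) *If $d<d^*$, then (1) has a solution that is bounded above.*

(ii) *If $d\ge d^*$, then $\bar k<\infty$ and the infimum of (1) equals $u(\bar k,-d)$. The solutions of (1) are then exactly the solutions of $L(\bar k,-d)$ with mean zero.*

(iii) *If $\bar k=\infty$, then $d^*=\infty$. Moreover, $d^*=0$ if and only if $f$ is affine on $[0,\infty)$.*

*Suppose in addition that $\bar k<\infty$ and that $f$ is strictly convex or eventually affine.*

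(iv) *If $d>d^*$, then (1) has no solution.*

(v) *Whenever $L(\bar k,-d)$ has a solution, (1) is solvable if and only if $L(\bar k,-d)$ has a solution with nonnegative mean.*

(vi) *If $f$ is eventually affine, then $L(\bar k,-d)$ always has a solution, and (1) is solvable at $d=d^*$ when $0<d^*<\infty$.*

*Proof:* (i) Combine Propositions 4.1 and 4.2.

(ii) Let $\lambda_0$ be the right derivative of $v_y$ at 0. By Lemma 4.1, $f'_+(y)\le\lambda_0\le\bar k$. If $\lambda_0<\bar k$, choose $\lambda\in(\lambda_0,\bar k)$. Then $\beta(\lambda)>y$, so $L(\lambda,y)$ has a solution. Its mean $m$ satisfies $\lambda\in\partial v_y(m)$. Hence $m>0$ and $d\in I$.

For $d>d^*$ we therefore have $\bar k=\lambda_0<\infty$ and $v_y(0)=u(\bar k,y)$. Both sides are convex functions of $y<0$, never equal $+\infty$, and are finite for $y<-d^*$. They are thus finite and continuous on $(-\infty,0)$, and the equality extends to $d=d^*>0$. The description of the solutions follows.

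(iii) The first claim follows from (ii). If $f$ is affine on $[0,\infty)$, subtracting that affine function produces a function satisfying Assumption 3.1. Theorem 3.1 and (i) then give $d^*=0$.

Conversely, suppose that $f$ is not affine on $[0,\infty)$. We may assume $\bar k<\infty$, and we have $\bar k>f'_+(0)$. By (2) there is a bounded $G\in\mathcal A(0)$ with $G\ge-1$ and arbitrarily large mean. The right derivative of $t\mapsto E\varphi_{\bar k}(tG(T))$ at 0 is
$$-(\bar k-f'_+(0))\,EG(T)_++(\bar k-f'_-(0))\,EG(T)_-,$$
which is negative when that mean is large. So for some $t>0$ and all small $d>0$,
$$u(\bar k,-d)\le E\varphi_{\bar k}(tG(T)-d)<f(0)\le v_{-d}(0).$$
By (ii), these $d$ are smaller than $d^*$.

(iv) By (ii), a solution at $d>d^*$ would solve $L(\bar k,-d)$ with mean zero. If $f$ is eventually affine, then $\bar k\in\Lambda$ and $d\in I$. If $f$ is strictly convex, Proposition 4.3 gives $(0,d)\subset I$. Either conclusion contradicts $d>d^*$.

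(v) A solution of (1) solves $L(\lambda,y)$ for some $\lambda\le\bar k$. If $\lambda=\bar k$, it is the required solution. Otherwise (4) shows that every solution of $L(\bar k,y)$ has nonnegative mean.

Conversely, a solution of $L(\bar k,y)$ with mean zero solves (1). One with positive mean gives $d\in I$, by the definition of $I$ or by Proposition 4.3 with $y'=y$. Proposition 4.1 then applies.

(vi) The function $f$ is affine on $[\beta(\bar k),\infty)$, so Assumption 4.1 gives $\beta(\bar k)\ge0$. Lemma 4.3(i) proves the first claim.

Now let $y=-d^*$ and take $y_n\in(y,0)$ with $y_n\downarrow y$. By (i) and (v), $L(\bar k,y_n)$ has a solution $Y^n\le\beta(\bar k)$ with nonnegative mean. Since $\varphi_{\bar k}$ is nonincreasing,
$$E\varphi_{\bar k}(Y^n(T))=u(\bar k,y_n)\le u(\bar k,y).$$
The means lie in $[0,\beta(\bar k)]$, so the risks are bounded. Lemma 4.2 gives a solution of $L(\bar k,y)$ with nonnegative mean, and (v) applies. □

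**Remark 4.1** Suppose that $f$ is differentiable with $|f'(x)|\le\text{const}\cdot(1+|x|^{p-1})$. Let $Y$ solve (1), with $\lambda$ as in Lemma 4.1. Then $\lambda-f'(Y(T))\ge0$, by Lemma 4.3 or because $\lambda=\bar k$. This variable is not identically zero, by Assumption 4.1 and because $Y(T)$ takes both signs. Thus
$$f'(Y(T))=\lambda-\mu\tilde Z$$
for some $\mu>0$ and some probability density $\tilde Z$. Differentiating the cost of $Y+tG$ at $t=0$ gives $E[\tilde ZG(T)]\le0$ for all $G\in\mathcal A(0)$. So the optimizer keeps the form found in [10], with a pricing density that may now depend on $f$ and $z$.

We next treat losses that are penalized at most linearly.

**Theorem 4.2** *Let Assumptions 2.1, 2.2 and 4.1 hold, with $\underline k>-\infty$. For every $z>x_0$, the infimum of (1) is $f(0)$ and is not attained.*

*Proof:* Normalize $f\ge0=f(0)$. By Assumption 4.1, $f$ is positive on at least one of the two open half-lines. Every feasible $Y(T)$ takes both signs, so it has positive risk.

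Fix a bounded $G\in\mathcal A(0)$ with mean 1. For $0<\epsilon\le d$, take from (3) a process $H\le0$ in $\mathcal A(-d)$ with mean $-\epsilon$. Then $H+\epsilon G$ is feasible, and its risk is at most $Ef(\epsilon G(T))+|\underline k|\epsilon$. This tends to 0. □

Targets $z<x_0$ are handled by replacing $(Y,f,C)$ with $(-Y,f(-\,\cdot),-C)$ and imposing the assumptions on the reflected data. We close with examples.

**Example 4.1** Let $f(x)=(x-b)_-^2$ with $b\ge0$, and assume $p=2$ and $Z\in L^2$. Let
$$s:=\sup\Big\{EG(T)\big/\sqrt{\operatorname{Var}G(T)}:\ G\in\mathcal A(0),\ G\ne0\Big\}$$
be the maximal Sharpe ratio. It is positive by Assumption 2.1, and finite because $EG(T)=-\operatorname{Cov}(Z,G(T))$. Minimizing first over nonnegative multiples of $G$ gives
$$\inf_{G\in\mathcal A(0)}E(1-G(T))^2=\frac1{1+s^2}.$$

Here $\bar k=0$. Writing $Y=-d+(b+d)G$ turns $L(0,-d)$ into the minimization of $(b+d)^2E(1-G(T))_+^2$. By Lemma 4.3 every solution satisfies $G\le1$. It therefore also minimizes $E(1-G(T))^2$, and is unique. Varying its scale gives $E[(1-G(T))G(T)]=0$, so $E(1-G(T))=1/(1+s^2)$. The mean of $Y$ is thus $b-(b+d)/(1+s^2)$.

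By Theorem 4.1, a target $z>x_0$ is solvable if and only if
$$z\le x_0+bs^2.$$
For larger targets the infimum is $(b+d)^2/(1+s^2)$. In a complete market with $b=1$ this recovers the range in [10, Example 6.6]. For $b=0$ it shows that the unattained infimum of the semivariance is $d^2/(1+s^2)$.

**Example 4.2** Let $f(x)=e^{-x}$ and $E[Z\ln Z]<\infty$. Assumption 4.2 holds and $\bar k=0$, so the solvable excess targets form a nonempty interval with left endpoint 0. Suppose that $G\in\mathcal A(0)$ minimizes $Ee^{-G(T)}$. Then $y+G$ is the unique solution of $L(0,y)$ for every $y$. Hence $z>x_0$ is solvable exactly when $z\le x_0+EG(T)$. In the market of [10] one has $G(T)=E[Z\ln Z]-\ln Z$, which gives the range in [10, Example 6.5].

**Example 4.3** One price jump can invalidate both Theorem 3.1 and the interval structure in Theorem 4.1. Let $T=2$ and $p=2$. The price is constant until time 1, when a fair coin is tossed. On heads it then follows a Black–Scholes model with nonzero risk premium. On tails it stays constant until time 2 and then jumps by $J$, which equals $-1,1,17$ with probabilities $\frac16,\frac12,\frac13$. Take
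$$f(x)=x_-^2+100(x+1)_-.$$
Trading on heads gives Assumption 2.1. There is a martingale density $Z\in L^2$, and Assumptions 3.1, 4.1 and 4.2 hold.

For $y<0$ the problem $L(0,y)$ splits according to the coin.

- On heads its unique solution is $g(-\mu\rho)$. Here $\rho$ is the lognormal kernel, $g$ is the continuous inverse of $\partial f$ on $(-\infty,0)$, and $\mu>0$ is fixed by the budget. The conditional mean is continuous in $y$, and lies in $[y,0]$ by Jensen's inequality.
- On tails one holds the unique minimizer $\vartheta(y)$ of the strictly convex, coercive function $\vartheta\mapsto Ef(y+\vartheta J)$. It is also continuous in $y$.

Let $m(y)$ be the overall mean. The first-order conditions give $\vartheta(-1)=0$ and $\vartheta(-100)=75$. As $EJ=6$, we get $m(-1)\le-\frac12$ and $m(-100)\ge125$. So $m(y)=0$ for some $y\in(-100,-1)$, and (1) is solvable for some $d>1$.

It is not solvable for $d=1$. Indeed, Lemma 4.1 and (4) do not use continuity. Together with the uniqueness above, they show that a solution would have mean at most $m(-1)<0$.

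## 5 Conclusion

For continuous prices satisfying Assumption 2.1, the failure of downside-risk minimization does not depend on completeness. Under Assumptions 4.1 and 4.2, a convex model is solvable at some target above the riskless payoff exactly when $f$ is not affine on gains. When $f$ is also strictly convex or eventually affine, a single threshold separates the solvable targets from the others.

Three cases are not settled here. The first is superlinear growth on losses that violates Assumption 4.2. The second is whether solutions can occur above $d^*$ when $f$ is neither strictly convex nor eventually affine; there we have only the criterion in Theorem 4.1(ii). For complete markets with a kernel of full support and no atoms, both are covered by [10]. The third is a market with no riskless asset for date $T$, in which wealth cannot be locked in by stopping.

## Appendix

## A Some Properties of Wealth Processes

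The first fact is a version of known closedness theorems [16, 2]. We include the short proof for continuous prices.

**Proposition A.1** *Let $X^n$ be admissible, with $X^n(T)\to\xi$ in $L^1(Q)$ and $\xi\in L^p(P)$. Then $X(t):=E_Q[\xi\mid\mathcal F_t]$ is admissible.*

*Proof:* By Doob's inequality, $\sup_t|X^n(t)-X(t)|\to0$ in probability. Hence $X$ is continuous and $\langle X^n-X\rangle(T)\to0$ in probability.

Let $\pi^n$ be the portfolio of $X^n$ and put $\eta^n:=c^{1/2}\pi^n$. Then $\int_0^T|\eta^n-\eta^j|^2dK\to0$ in probability as $n,j\to\infty$. Along a subsequence, almost surely, $\eta^n$ converges $dK$-a.e. and in $L^2(dK)$ to a predictable $\eta$. Set $\eta=0$ where there is no convergence.

As $c^{1/2}C$ is closed, $\eta\in c^{1/2}C$. Let $\pi$ be the element of least norm in $\{a\in C:c^{1/2}a=\eta\}$. It is predictable and $S$-integrable, and $\int(\pi^n)'dS\to\int\pi'dS$ uniformly in probability. So $X=E_Q\xi+\int\pi'dS$. □

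The second fact provides a wealth process that starts to move no later than any other.

**Proposition A.2** *There is a wealth process $V$ with $V(0)=0$ such that, with $\varsigma:=\inf\{t\le T:\langle V\rangle(t)>0\}$, the following hold.*

(i) *Every wealth process is a.s. constant on $[0,\varsigma\wedge T]$.*

(ii) *Almost surely on $\{\varsigma<\infty\}$, we have $\varsigma<T$ and $\max_{[0,t]}V>0$ for all $t\in(\varsigma,T]$.*

*Proof:* Let $\{e_j\}$ be dense in $C\cap\{|a|\le1\}$. Let $\zeta(t)$ be the first $e_j$ with $c(t)e_j\ne0$, and 0 if there is none. Put $V:=\int\zeta'dS$.

If $\zeta'c\zeta=0$, then $c$ vanishes on $C$. So $\langle V\rangle(t)=0$ implies $\langle X\rangle(t)=0$ for every wealth process $X$, which proves (i).

By the Dambis–Dubins–Schwarz theorem, $V$ is a $Q$-Brownian motion, possibly on an enlarged space, run with the continuous clock $\langle V\rangle$. Brownian motion takes positive values in every initial time interval, which proves (ii). □
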